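\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\begin{trivlist}\item[]{\bf Proof.}}{\hfill$\Box$\end{trivlist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\begin{frontmatter}

\title{Limits of random search directions in steepest descent-like methods
for symmetric indefinite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vecharynski and Knyazev observed that their steepest descent-like method for
symmetric indefinite systems runs faster when the parameter of its search
direction is drawn at random from the spectral gap. We ask whether this can
reduce the order of the iteration count from $\kappa$ towards the $\sqrt\kappa$
of preconditioned MINRES. For independent, identically distributed draws, and a
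gap whose endpoints have comparable magnitudes, the worst-case answer is no:
every distribution on the gap needs order $\kappa$ steps to halve the residual
of some $3$-by-$3$ system. For a bounded density, the worst-case asymptotic rate
is also of order $1/\kappa$, almost surely. We further show that the gain stays
bounded, from every generic initial guess, whenever one eigenvalue tends to zero
and the others, at least two in number, remain fixed, provided that the
parameter has a fixed bounded density on a compact subinterval of the gap that
excludes zero. Examples show that an unbounded gain is possible outside these
assumptions.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The Preconditioned Steepest Descent (PSD) method solves a Symmetric Positive
Definite (SPD) system in a number of steps proportional to the condition number,
while conjugate gradients need only its square root~\cite{Gr}. Vecharynski and
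Knyazev~\cite{VK} found the counterpart of PSD for a system $Ax=f$ with a
symmetric indefinite $A$ and an SPD preconditioner $T$. Its one-dimensional
version, PSDI-1D, is
\begin{equation}\label{eq:it}
x^{(k+1)}=x^{(k)}+\alpha^{(k)}(TA-\beta^{(k)}I)Tr^{(k)},\qquad r^{(k)}=f-Ax^{(k)},
\end{equation}
where $\alpha^{(k)}$ minimizes $\|r^{(k+1)}\|_T=(r^{(k+1)},Tr^{(k+1)})^{1/2}$.

Let the spectrum of $TA$ lie in $\mathcal I=[a,b]\cup[c,d]$, where $b<0<c$ and
the two intervals have equal length. We call $(b,c)$ the \emph{gap}. By
\cite[Corollary~2]{VK}, a step with $\beta$ in the gap satisfies
\begin{equation}\label{eq:vk}
\frac{\|r^{(k+1)}\|_T}{\|r^{(k)}\|_T}\le
\frac{\tilde\kappa(\beta)-1}{\tilde\kappa(\beta)+1},\qquad
\tilde\kappa(\beta)=\frac{\max_{\mathcal I}\lambda(\lambda-\beta)}
{\min_{\mathcal I}\lambda(\lambda-\beta)} .
\end{equation}
The smallest value of $\tilde\kappa$ is $\kappa=ad/(bc)$, attained at
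$\beta=b+c$. Thus PSDI-1D halves the residual in $O(\kappa)$ steps, against
$O(\sqrt\kappa)$ for preconditioned MINRES (PMINRES)~\cite{PS,Gr}.

The experiments in~\cite{VK} show that drawing each $\beta^{(k)}$ at random from
the gap is markedly better than keeping the optimal value. The authors attribute
this to the damping of the eigencomponents that dominate the error, and suggest
that a well chosen distribution may give more. To our knowledge, nothing beyond
\eqref{eq:vk} has been proved for the randomized method.

There are good reasons to hope for the order $\sqrt\kappa$. A method with a fixed
direction rule is slow because it settles into a zigzag; see Akaike~\cite{Ak},
Forsythe~\cite{Fo}, and, for restarted MINRES, \cite{CST}. Random relaxation of
the step breaks the zigzag~\cite{RS}, and suitably distributed random step
\emph{lengths} attain the asymptotic factor of conjugate gradients on SPD
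problems~\cite{PZ,Ka,AP}. The lower bound for variable preconditioning
in~\cite{KL} does not apply here, since its preconditioners are chosen
adversarially.

In this paper we show that random \emph{directions} behave differently from
random step lengths. Put
\[
g=c-b,\qquad \ell=\max\{|a|,d\},\qquad \chi=\frac{g^2}{4|b|c}\ge1 .
\]
The number $\chi$ measures the asymmetry of the gap. It equals $1$ if $b=-c$, and
is about $4.2$ and $1.4$ in the first two examples of~\cite{VK}. For small
$g/\ell$ and independent, identically distributed (i.i.d.)\ parameters, we prove
that \emph{every} distribution on the gap needs order $\kappa/\chi$ steps in the
worst case (Corollary~\ref{cor:1}). This follows from a bound that holds in any
dimension, for initial residuals that are balanced near the origin and
not concentrated at one eigenvalue magnitude (Theorem~\ref{thm:1}).

A lower bound over a finite horizon leaves room for acceleration later in the
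run. We therefore also study the asymptotic rate
\[
\mathcal R=\limsup_{n\to\infty}\frac1n\log\frac{\|r^{(0)}\|_T}{\|r^{(n)}\|_T}.
\]
Theorem~\ref{thm:2} treats systems with one small eigenvalue and a bounded
number, at least two, of well separated larger ones. It assumes a bounded
density that stays away from the small eigenvalue, together with a nondegeneracy
condition. Then, almost surely and from every generic start, $\mathcal R$ has the
same order as the rate guaranteed by a fixed parameter. In particular, for a
density bounded by a multiple of $1/g$ and small $g/\ell$, the worst-case rate
lies between constant multiples of $1/\kappa$ and $\chi/\kappa$
(Corollary~\ref{cor:2}).

All statements concern exact arithmetic. They allow a large constant speedup, and
so agree with the experiments in~\cite{VK}. They do not cover rules that steer
$\beta^{(k)}$ according to the residual, and for the uniform distribution they
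leave a factor $\chi$ undetermined.

Section~\ref{sec:finite} contains the finite-horizon bound, and
Section~\ref{sec:asym} the asymptotic one. Section~\ref{sec:ex} gives an
application and two examples that test the assumptions. Section~\ref{sec:concl}
concludes.

\section{The randomized iteration with an arbitrary distribution}\label{sec:finite}

Let $v=T^{1/2}r$, so that $\|v\|=\|r\|_T$. Let $\lambda_i$ be the distinct
eigenvalues of $T^{1/2}AT^{1/2}$ on whose eigenspaces $v^{(0)}$ has a nonzero
projection. We call these eigenvalues \emph{present}. In the orthonormal basis
formed by the normalized projections, a step of~\eqref{eq:it} reads
\begin{equation}\label{eq:step}
v_i'=(1-\alpha\mu_i)v_i,\qquad \mu_i=\lambda_i(\lambda_i-\beta),\qquad
\alpha=\frac{\sum_i\mu_iv_i^2}{\sum_i\mu_i^2v_i^2},
\end{equation}
with $\alpha=0$ if the denominator vanishes. A prime always denotes the value
after one step. Multiplying all $\lambda_i$ and $\beta$ by the same nonzero
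number does not change $v'$, so we may normalize the spectrum to lie in $[-1,1]$.
The letter $C$ denotes positive constants that depend only on the parameter $K$
of the statement at hand, and may change from line to line.

\subsection{The lower bound}

Let $\bar\beta$ be the mean of the parameter, and
$\bar\mu_i=\lambda_i(\lambda_i-\bar\beta)$. When all $\bar\mu_i$ are positive, we
write $\langle\cdot\rangle$ for the average over $i$ with weights proportional to
$\bar\mu_iv_i^2$, and set
\[
V=\langle\bar\mu^2\rangle-\langle\bar\mu\rangle^2,\qquad
J=\langle\lambda/\bar\mu\rangle .
\]
The variance $V$ is Akaike's monotone quantity~\cite{Ak}. The number $J$ measures
the response of the line search to a change of $\beta$. It can be of order $1/g$,
but it is bounded if the small positive and negative eigenvalues balance each
other. We show that such a balance persists for a long time.

\begin{theorem}\label{thm:1}
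Let $K\ge2$ and $|\lambda_i|\le1$. Suppose that, conditionally on the previous
steps, every $\beta^{(k)}$ has the same mean $\bar\beta$ and variance at most
$\sigma^2$. Assume that
\begin{itemize}
\item[(A1)] $|\bar\beta|\le|\lambda_i|/2$ for all $i$;
\item[(A2)] if $\bar\mu_i\le1/K$, then $\lambda_{i^*}=\bar\beta-\lambda_i$ is also
present, and initially
\[
\left|\log\frac{|\lambda_i|v_i^2}{|\lambda_{i^*}|v_{i^*}^2}\right|
\le K|\lambda_i-\lambda_{i^*}|;
\]
\item[(A3)] initially $V\ge1/K$.
\end{itemize}
Then, for every $n$, with probability at least $1-Cn\sigma^2$,
\begin{equation}\label{eq:lb}
|v_i^{(k)}|\ge\exp\left(-12Kk\lambda_i^2-2|\lambda_i|\right)|v_i^{(0)}|
\end{equation}
for all $k\le n$ and all $i$ with $\lambda_i^2\le1/(12K)$.
\end{theorem}

\begin{proof}
By (A1), $\lambda_i^2/2\le\bar\mu_i\le3\lambda_i^2/2$. Call a residual
\emph{regular} if $V\ge1/(2K)$ and $|J|\le8K+20$. Consider one step from a regular
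residual, with $\beta=\bar\beta+\delta$. By~\eqref{eq:step},
\[
\alpha=\frac{1-\delta J}
{\langle\bar\mu\rangle-2\delta\langle\lambda\rangle
+\delta^2\langle\lambda^2/\bar\mu\rangle}.
\]
Since $V\le\frac32\langle\bar\mu\rangle$, the value
$\bar\alpha=1/\langle\bar\mu\rangle$ at $\delta=0$ lies in $[2/3,3K]$. Hence, for
$|\delta|\le\gamma$ with a small $\gamma=\gamma(K)$, we have
$\alpha=\bar\alpha+O(\delta)$ and $0<\alpha\le4K$.

The step multiplies the weights by $(1-\alpha\bar\mu_i+\alpha\delta\lambda_i)^2$.
At $\delta=0$ this factor is $\bar\alpha^2z_i^2$, where
$z_i=\bar\mu_i-\langle\bar\mu\rangle$. For every real $t$,
\[
V^2=\langle z(z-t)\rangle^2\le\langle z^2(z-t)^2\rangle ,
\]
and the minimum of the right-hand side over $t$ is $VV'$. So $V'\ge V$ at
$\delta=0$, which is Akaike's inequality. Furthermore, $V'$ is a rational function
of $\delta$ with bounded coefficients. Its denominator is bounded away from zero
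for small $\gamma$, because the mean of the weight factors at $\delta=0$ is
$\bar\alpha^2V\ge1/C$. Therefore
\begin{equation}\label{eq:V}
V'\ge V+G\delta-C\delta^2,
\end{equation}
where $|G|\le C$ and $G$ depends only on the current residual. Next, put
$s_0=1/(8K)$. If $\bar\mu_i\le s_0$, then $\alpha\bar\mu_i\le1/2$, and
\begin{equation}\label{eq:log}
\log\frac{v_i'}{v_i}=\log(1-\alpha\bar\mu_i)
+\frac{\lambda_i\delta\bar\alpha}{1-\bar\alpha\bar\mu_i}+O(|\lambda_i|\delta^2).
\end{equation}

Let $\tau$ be the first step at which the residual is not regular. The sums
\[
M_k=\sum_{j<\min\{k,\tau\}}G^{(j)}\delta^{(j)},\qquad
\Phi_k(s)=\sum_{j<\min\{k,\tau\}}
\frac{\bar\alpha^{(j)}\delta^{(j)}}{1-\bar\alpha^{(j)}s},
\]
and $\partial_s\Phi_k(s)$, for $0\le s\le s_0$, are martingales with variances at
most $Ck\sigma^2$. We apply Doob's inequality to each of them, and use
\[
\sup_s\Phi_k(s)^2\le2\Phi_k(0)^2+2s_0\int_0^{s_0}(\partial_s\Phi_k)^2\,ds .
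\]
Together with Markov's inequality, this shows that the event
\[
\sum_{j<n}(\delta^{(j)})^2\le\gamma^2,\qquad \max_{k\le n}|M_k|\le\gamma,\qquad
\max_{k\le n}\sup_s|\Phi_k(s)|\le1
\]
has probability at least $1-Cn\sigma^2$.

Suppose that this event occurs, and let $k\le\min\{n,\tau\}$. If $\gamma$ is small
enough, then \eqref{eq:V} gives $V^{(k)}\ge1/K-\gamma-C\gamma^2\ge1/(2K)$, and
\eqref{eq:log} gives
\begin{equation}\label{eq:sum}
\Bigl|\log\frac{v_i^{(k)}}{v_i^{(0)}}-\sum_{j<k}\log(1-\alpha^{(j)}\bar\mu_i)\Bigr|
\le2|\lambda_i|\qquad\text{if }\bar\mu_i\le s_0 .
\end{equation}
Paired eigenvalues have opposite signs and the same $\bar\mu$. So, for pairs with
$\bar\mu_i\le s_0$, the inequality in (A2) holds at step $k$ with $K+4$ in place
of $K$. Also
$|\lambda_i-\lambda_{i^*}|\le\frac52\min\{|\lambda_i|,|\lambda_{i^*}|\}$, and
$|p-q|\le(p+q)|\log(p/q)|$ for positive $p,q$. Hence, at step $k$,
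\[
|\lambda_iv_i^2+\lambda_{i^*}v_{i^*}^2|\le5(K+4)\,\bar\mu_i(v_i^2+v_{i^*}^2).
\]
The remaining eigenvalues satisfy $|\lambda_i|\le1\le8K\bar\mu_i$. Summation gives
$|J^{(k)}|\le8K+20$. Thus the residual at step $k$ is regular, and so $\tau>n$.
Finally, \eqref{eq:lb} follows from \eqref{eq:sum}, since
$\log(1-\alpha\bar\mu_i)\ge-2\alpha\bar\mu_i\ge-12K\lambda_i^2$.
\end{proof}

The intervals of $\mathcal I$ have equal length, so $\min\{|a|,d\}\ge\ell-g$. Also,
$g^2/\ell^2\le4\chi/\kappa$. We use both facts in the corollaries below.

\begin{corollary}\label{cor:1}
There is an absolute constant $\gamma_0>0$ with the following property. Let
$g\le\gamma_0\ell$, and let the $\beta^{(k)}$ be i.i.d.\ with $\E\beta^2\le g^2$,
as is the case for every distribution on the gap. Then there are a $3$-by-$3$
indefinite system with spectrum in $\mathcal I$ and a nonempty open set of initial
guesses, for each of which, with probability at least $0.9$,
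\[
\|r^{(k)}\|_T\ge\tfrac12\|r^{(0)}\|_T\qquad\text{for all }k\le\gamma_0\kappa/\chi .
\]
\end{corollary}

\begin{proof}
After scaling, possibly by a negative number, $\ell=d=1$. Take $T=I$ and the
eigenvalues $\lambda_\pm=\bar\beta/2\pm3g$ and $\lambda_1=1$. As
$|\bar\beta|\le g$, they lie in $\mathcal I$ and satisfy (A1). Choose the initial
residual so that
\[
|\lambda_-|v_-^2=\lambda_+v_+^2,\qquad \bar\mu_\pm(v_-^2+v_+^2)=\bar\mu_1v_1^2 .
\]
Then $V=\frac14-O(g)$ and $v_1^2=O(g^2)\|v\|^2$. For small $\gamma_0$, assumptions
(A2) and (A3) hold with $K=8$ on a neighborhood of this residual. Apply
Theorem~\ref{thm:1} with $\sigma=g$ and
$n=\lfloor\gamma_0\kappa/\chi\rfloor\le4\gamma_0/g^2$. With probability
$1-O(\gamma_0)$, both $|v_\pm|$ retain a fraction $1-O(\gamma_0)$ of their initial
values.
\end{proof}

If $b=-c$ and $\bar\beta=0$, the same proof works with $\lambda_\pm=\pm c$. In
this case, knowing the gap exactly does not remove the obstruction.

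\section{The asymptotic convergence rate}\label{sec:asym}

In Theorem~\ref{thm:1}, the line search barely notices the randomness. We now turn
to the opposite situation, in which the random parameter changes the factor
$\mu_0$ of the smallest eigenvalue by a fixed proportion at every step. No
balance of the initial residual is assumed.

\begin{theorem}\label{thm:2}
Let the present eigenvalues be $\lambda_0,\dots,\lambda_m\in[-1,1]$, where
$2\le m\le K$. Let the $\beta^{(k)}$ be i.i.d., with a density at most $K/h$
supported on a closed interval $\mathcal B\subset[-1,1]$ of length $h$. Assume that
\begin{itemize}
\item[(B1)] for $\beta\in\mathcal B$, we have $\mu_0>0$,
$h/K\le|\lambda_0-\beta|\le Kh$, and $\mu_i\ge1/K$ for $i\ge1$;
\item[(B2)] $|\lambda_i-\lambda_j|\ge1/K$ for $i\ne j$;
\item[(B3)] either $h\ge1/K$, or $m=2$ and $|\lambda_1+\lambda_2|\ge1/K$.
\end{itemize}
If $|\lambda_0|$ is below a positive threshold depending only on $K$, then
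\[
\mathcal R\le C|\lambda_0|h\qquad\text{almost surely}.
\]
The constant does not depend on the initial residual. Moreover, for a suitable
initial residual,
$\E\log(\|r^{(0)}\|_T/\|r^{(n)}\|_T)\le C|\lambda_0|h(n+1)$ for all $n$.
\end{theorem}

The first alternative in (B3) covers every family of systems in which
$\lambda_0\to0$ while at least two other eigenvalues stay fixed, if $\beta$ has a
fixed bounded density on a compact subinterval of the gap that excludes zero. The
rate is then $O(|\lambda_0|)$, which is the order that \eqref{eq:vk} already
guarantees. The second alternative will be used for narrow gaps.

The proof rests on a competition between two effects. Increasingly long steps
can arise only while one of $v_1,\dots,v_m$ dominates the others. However, each
long step amplifies those others. We first quantify both effects and then combine
them in a Lyapunov function.

\subsection{One step of the iteration}

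Put $\varepsilon=|\lambda_0|h$ and $\xi=\mu_0/\varepsilon$. The variable $\xi$ is
affine in $\beta$, and on $\mathcal B$ it runs through a subinterval of $[1/K,K]$
of length one. We may assume $\mu_0\le1/(2K)$. Define
\[
y_i=\frac{v_i}{\sqrt\varepsilon\,v_0}\quad(1\le i\le m),\qquad
D=\operatorname{diag}(\mu_1,\dots,\mu_m).
\]
In these variables $\alpha=(\xi+(y,Dy))/(\mu_0\xi+\|Dy\|^2)$. With
$\hat\alpha=\alpha/(1-\alpha\mu_0)$, step~\eqref{eq:step} becomes
\begin{equation}\label{eq:y}
v_0'=\frac{v_0}{1+\hat\alpha\mu_0},\quad y'=y-\hat\alpha(D-\mu_0I)y,\quad
\hat\alpha=\frac{\xi+(y,Dy)}{(Dy,(D-\mu_0I)y)} .
\end{equation}
In particular,
\begin{equation}\label{eq:orth}
(y',Dy)=-\xi .
\end{equation}
Let $R=\|y\|$, let $j$ be the first index at which $|y_i|$ is largest, and let
$\omega=\max_{i\ne j}|y_i|$. Set
\[
p=\frac{1+\omega^2}{R},\qquad q=\frac{\omega(1+R^2)}{R^2}.
\]

\begin{proposition}\label{prop:1}
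Under the assumptions of Theorem~\ref{thm:2}, there is $\varrho=\varrho(K)<1$
such that, for every $y$ with $\omega>0$,
\begin{equation}\label{eq:R}
1/(CR)\le R'\le\varrho R+C/R .
\end{equation}
Moreover, there is $L=L(y,\beta)\ge0$ with $\Prob(L>t)\le Ce^{-t/2}$ such that
\begin{equation}\label{eq:pq}
e^{-L}\max\{p,q\}\le R'\le C\max\{p,q\},\qquad \omega'\ge e^{-L}\min\{p,q\}.
\end{equation}
\end{proposition}

\begin{proof}
The lower bound in \eqref{eq:R} follows from \eqref{eq:orth}. In \eqref{eq:y}, the
term of $y'$ that contains $\xi$ has norm at most $C/R$. The rest differs by
$O(\mu_0R)$ from the projection of $y$ onto the orthogonal complement of $Dy$. The
cosine of the angle between $y$ and $Dy$ is at least $1/(2K)$. This gives the
upper bound for small $|\lambda_0|$.

For \eqref{eq:pq}, write $y_i'=y_iP_i(\beta)/(Dy,(D-\mu_0I)y)$, where
\[
P_i(\beta)=\sum_{l\ge1,\ l\ne i}\mu_l(\mu_l-\mu_i)y_l^2-\xi(\mu_i-\mu_0)
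\]
is a polynomial in $\beta$ of degree at most two. The denominator lies between
$R^2/C$ and $CR^2$. Let $S_i=R^2-y_i^2$ and $\|P_i\|=\max_{\mathcal B}|P_i|$. We
claim that
\begin{equation}\label{eq:P}
(1+S_i)/C\le\|P_i\|\le C(1+S_i).
\end{equation}
The upper bound is immediate. For the lower bound, we distinguish two cases
according to a small threshold $h_0=h_0(K)\le1/K$.

If $h<h_0$, then $m=2$ by (B3). Let $l$ be the index other than $i$. Since
$|\beta|\le|\lambda_0|+Kh$ on $\mathcal B$,
\[
P_i=\lambda_l^2(\lambda_l^2-\lambda_i^2)S_i-\lambda_i^2\xi
+O(h+|\lambda_0|)(1+S_i).
\]
Here $|\lambda_i|,|\lambda_l|\ge1/(2K)$ and $|\lambda_l^2-\lambda_i^2|\ge1/K^2$. As
$\xi$ runs through an interval of length one, the largest modulus of the main
part is at least $\max\{\lambda_i^2/2,\ S_i/C-K\}\ge(1+S_i)/C$. This proves
\eqref{eq:P} if $h_0$ and $|\lambda_0|$ are small.

If $h\ge h_0$, evaluate $P_i$ at $\beta=\lambda_i$, where $\mu_i$ vanishes:
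\[
P_i(\lambda_i)\ge\sum_{l\ge1,\ l\ne i}\lambda_l^2(\lambda_l-\lambda_i)^2y_l^2
\ge S_i/C .
\]
Lagrange interpolation at the endpoints and midpoint of $\mathcal B$ gives
$|P_i(\lambda_i)|\le C\|P_i\|$. Also $\|P_i\|\ge1/(2K^2)-CS_i$, because of the
term containing $\xi$. These two bounds prove \eqref{eq:P}.

Next we use a Remez-type estimate. If the subset of $\mathcal B$ on which
$|P_i|\le t\|P_i\|$ has measure $\nu>0$, it contains three points at mutual
distances at least $\nu/2$. Interpolation at these points gives
$1\le Ct(h/\nu)^2$. Thus $\Prob(|P_i|\le t\|P_i\|)\le C\sqrt t$.

Finally, let $i_2\ne j$ be an index with $|y_{i_2}|=\omega$. The quantity
$|y_i|(1+S_i)/R^2$ is comparable to $p$ for $i=j$, comparable to $q$ for $i=i_2$,
and at most $q$ for all $i\ne j$. Hence \eqref{eq:pq} and the tail bound hold with
$L=\max\{0,\log(p/|y_j'|),\log(q/|y_{i_2}'|)\}$.
\end{proof}

By \eqref{eq:y} and \eqref{eq:pq}, almost surely $v_0\neq0$ and $\omega>0$ at all
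steps.

\subsection{The convergence bound}

Let $u=|\log R|$. The passage from a negative drift to exponential moments in the
next proof is standard; see~\cite{Ha}. The main work is to find the function $H$.

\begin{proposition}\label{prop:2}
Under the assumptions of Theorem~\ref{thm:2}, there are $\theta_0=\theta_0(K)>0$
and a finite function $H(y)\ge u^2/C$, defined for $\omega>0$, such that
\begin{equation}\label{eq:drift}
\E\bigl[e^{\theta H'}\mid y\bigr]\le(1-\theta/C)\,e^{\theta H}+C,
\qquad 0<\theta\le\theta_0 .
\end{equation}
In addition, $H\le C$ if $R$ and $\omega$ lie in $[1,2]$.
\end{proposition}

\begin{proof}
\emph{Step 1: decrease for large $u$.} Let $\Delta=\log^+(1/\omega)$, where
$\log^+=\max\{\log,0\}$, and put
\[
Z=2\log^+R+\tfrac32\log^+(1/R)+\Delta .
\]
Call $y$ \emph{ordinary} if $\omega\le\max\{1,R^{3/4}\}$. For ordinary $y$,
\begin{equation}\label{eq:Z}
Z'\le Z-u/2+3L+C ,
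\end{equation}
as the following three cases show.
\begin{itemize}
\item If $R\le1$, then $Z=\frac32u+\Delta$ and $\Delta\ge u$. By \eqref{eq:R}, $R'$
is comparable to $1/R$. By \eqref{eq:pq}, $\omega'\ge e^{-L}\omega/R$. Hence
$Z'\le2u+(\Delta-u)+L+C$.
\item If $\omega\le1<R$, then $Z=2u+\Delta$, $1/R\le p\le2/R$, and
$\omega\le q\le2\omega$. So $R'\le C$, and \eqref{eq:pq} gives
\[
Z'\le\tfrac32\min\{u,\Delta\}+\max\{u,\Delta\}+3L+C\le\tfrac32u+\Delta+3L+C .
\]
\item If $1<\omega\le R^{3/4}$, then $Z=2u$. Whenever $\omega>1$, \eqref{eq:pq} gives
\begin{equation}\label{eq:big}
e^{-L}\omega\le R'\le C\omega,\qquad \omega'\ge e^{-L}\omega^2/R .
\end{equation}
Hence $Z'\le\max\{2\log\omega,u\}+3L+C\le\frac32u+3L+C$.
\end{itemize}
By \eqref{eq:R}, every step satisfies $u'\le u+C_1$ for a constant $C_1$. Put
$H_0=Z+u^2/(8C_1)$. The second term grows by at most $u/4+C$ in one step. Thus,
for ordinary $y$,
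\begin{equation}\label{eq:H0}
H_0'-H_0\le-u/4+3L+C_2 .
\end{equation}
Fix a constant $C_3$ such that $3\E L+C_2\le C_3$ for all $y$.

\emph{Step 2: a correction for bounded $u$.} Define
\[
s_j=\tfrac12\E\log(\xi/\mu_j),\qquad X=\log(\xi/\mu_j)-2s_j,\qquad
t=\log|y_j|-s_j .
\]
Then $\E X=0$, and $|X|\le C_4$, $|t-\log R|\le C_4$ for a constant $C_4$. The
variable $X$ is monotone in $\beta\in\mathcal B$, with
\[
\left|\frac{dX}{d\beta}\right|
=\frac{|\lambda_0-\lambda_j|}{|\lambda_0-\beta|\,|\lambda_j-\beta|}
\ge\frac1{2K^2h}.
\]
So the density of $X$ is at most $2K^3$, and $\E X^2\ge1/C$. Choose constants
$N$ and $t_1$ such that, for every $j$,
\[
N\,\E X^2/2\ge C_3+2,\qquad (t_1-2C_4)/4\ge C_3+2+C_4^2/2 .
\]
Put $t_2=(N+1)t_1$. Let $\psi$ be the even, continuously differentiable function
that vanishes for $|t|\ge t_2$, and has second derivative $1$ for $t_1<|t|<t_2$
and $-N$ for $|t|<t_1$. It is nonnegative, bounded, and Lipschitz.

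By Taylor's formula, $\E\psi(t-X)-\psi(t)$ equals $-N\,\E X^2/2$ if
$|t|\le t_1-C_4$. Otherwise it is at most $C_4^2/2$, and $u\ge t_1-2C_4$. In both
cases
\begin{equation}\label{eq:psi}
\E\psi(t-X)-\psi(t)\le u/4-C_3-2 .
\end{equation}
We take $H=H_0+\psi(t)$, which has the stated lower and upper bounds.

\emph{Step 3: the drift.} In each of the next three regions we find a random
variable $Y$ such that
\begin{equation}\label{eq:Y}
H'-H\le Y,\qquad \E Y\le-1/C,\qquad |Y|\le C(1+L).
\end{equation}

(i) Let $y$ be ordinary, with $u\ge U=4(C_3+\max\psi+1)$. By \eqref{eq:H0}, we can
take $Y=-U/4+3L+C_2+\max\psi$.

(ii) Let $u<U$ and $\omega\le\omega_0$, where $\omega_0\le1$ is a small constant.
Then $y_i'=O(\omega)$ for $i\ne j$, and \eqref{eq:orth} gives
$\mu_jy_jy_j'=-\xi+O(\omega^2)$. For small $\omega_0$, the largest component
therefore keeps its index, and $t'=X-t+O(\omega^2)$. Since $\psi$ is even and
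Lipschitz, we may assume that $\psi(t')\le\psi(t-X)+1$. By \eqref{eq:H0} and
\eqref{eq:psi}, we can take
\[
Y=-u/4+3L+C_2+\psi(t-X)-\psi(t)+1 .
\]

(iii) Let $y$ not be ordinary, with $u\ge U_1$ for a large constant $U_1$. Then
$R=e^u$ and $Z=2u$. By \eqref{eq:R}, $R'\le\varrho_1R$ with
$\varrho_1=(1+\varrho)/2$. If $L\le u/2$, then \eqref{eq:big} gives $\omega'\ge1$
and $R'\ge R^{1/4}$. In this case $Z'=2u'$, $u'\le u+\log\varrho_1$, and
$\psi(t')=0$, so $H'-H\le2\log\varrho_1$. If $L>u/2$, then \eqref{eq:big} gives
$Z'\le2u+3L$, so $H'-H\le C(1+L)$. We can take
\[
Y=2\log\varrho_1+C(1+L)\mathbf 1_{\{L>u/2\}},
\]
whose mean is at most $\log\varrho_1$ if $U_1$ is large.

By \eqref{eq:Y} and the exponential tail of $L$, for small $\theta$,
\[
\E e^{\theta Y}\le1+\theta\E Y+C\theta^2\le1-\theta/C .
\]
This proves \eqref{eq:drift} in the three regions. Every other $y$ has
$u\le\max\{U,U_1\}$ and $\omega>\omega_0$. There Proposition~\ref{prop:1} gives
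$H'\le C+L$, so the left-hand side of \eqref{eq:drift} is bounded.
\end{proof}

We can now prove Theorem~\ref{thm:2}.

\begin{proof}
Let $F_k=\exp(\theta_0H(y^{(k)})/2)$. By \eqref{eq:drift} with $\theta=\theta_0$,
\[
\sup_k\E F_k^2\le F_0^2+C .
\]
Thus the martingale differences $F_{k+1}-\E[F_{k+1}\mid y^{(k)}]$ have bounded
variances, and their averages tend to zero almost surely. Summing
\eqref{eq:drift} with $\theta=\theta_0/2$ then gives
\[
\limsup_{n\to\infty}\frac1n\sum_{k<n}F_k\le C\qquad\text{almost surely}.
\]
By \eqref{eq:y}, $\hat\alpha\le C(1+R^{-2})\le Ce^{2u}$. As $H\ge u^2/C$, it follows
that $\hat\alpha^{(k)}\le CF_k$. Since $\mu_0\le K\varepsilon$,
\[
\log\frac{|v_0^{(0)}|}{\|r^{(n)}\|_T}\le\log\frac{|v_0^{(0)}|}{|v_0^{(n)}|}
=\sum_{k<n}\log\bigl(1+\hat\alpha^{(k)}\mu_0^{(k)}\bigr)
\le C\varepsilon\sum_{k<n}F_k .
\]
This proves $\mathcal R\le C\varepsilon$. For the last assertion, start from a
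vector $y$ with $R,\omega\in[1,2]$. Then $F_0\le C$ and
$\|r^{(0)}\|_T^2\le(1+4\varepsilon)(v_0^{(0)})^2$, and it remains to take
expectations.
\end{proof}

\subsection{Randomized PSDI-1D vs the fixed parameter and PMINRES}

We now express Theorem~\ref{thm:2} in terms of the intervals $\mathcal I$.

\begin{corollary}\label{cor:2}
Let $K\ge8$, and let the $\beta^{(k)}$ be i.i.d.\ on the gap, with a density at
most $K/g$. If $g/\ell$ is below a positive threshold depending only on $K$, then
the following hold almost surely.
\begin{itemize}
\item[(a)] $\mathcal R\ge1/(C\kappa)$ for every system with spectrum in
$\mathcal I$ and every nonzero initial residual.
\item[(b)] For some $3$-by-$3$ indefinite system with spectrum in $\mathcal I$, we
have $\mathcal R\le C\chi/\kappa$ from every initial residual with three nonzero
eigencomponents.
\item[(c)] If the density vanishes within distance $g/K$ of the endpoint of the
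gap nearer to zero, then (b) holds with $C/\kappa$ in place of $C\chi/\kappa$.
\end{itemize}
\end{corollary}

\begin{proof}
Scale so that $\ell=1$ and $|b|\le c$, and let $g\le1/4$. With probability at
least $1/2$, the distance from $\beta$ to both $b$ and $c$ is at least $g/(4K)$.
Then $|b|c/(4K)\le\lambda(\lambda-\beta)\le2$ on $\mathcal I$, so
$\tilde\kappa(\beta)\le C\kappa$. No step increases the residual norm. Hence (a)
follows from \eqref{eq:vk} and the law of large numbers.

For (b) and (c), take $T=I$, $\lambda_1=-1/2$, and $\lambda_2=3/4$. For (b), apply
Theorem~\ref{thm:2} with $\lambda_0=2g$ and $\mathcal B=[b,c]$. Then
$|\lambda_0|h=2g^2\le8\chi/\kappa$. For (c), apply it with $\lambda_0=b$ and
$\mathcal B=[b+g/K,c]$. Then $|\lambda_0|h\le2|b|c\le2/\kappa$.
\end{proof}

Parts (a) and (b) apply to the uniform distribution proposed in~\cite{VK}. For
bounded $\chi$, its worst-case rate thus has exactly the order $1/\kappa$ of the
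best fixed parameter, whereas PMINRES guarantees the order $1/\sqrt\kappa$.

The dependence on the tolerance is also unchanged. By the last assertion of
Theorem~\ref{thm:2} and Markov's inequality, the system in (b) has a start from
which reducing the residual by a factor $\eta\in(0,1)$ takes at least
$\kappa\log(1/\eta)/(C\chi)-1$ steps with probability at least $0.9$.

\section{Examples}\label{sec:ex}

The first example applies Theorem~\ref{thm:1} to a standard class of matrices.
The other two show that the conclusion of Theorem~\ref{thm:2} can fail for
$m=1$ and for distributions outside its scope.

\paragraph{Example 1}
Let
\[
A=\begin{bmatrix}0&B\\B^{T}&0\end{bmatrix},\qquad
r^{(0)}=\begin{bmatrix}f_1\\0\end{bmatrix},
\]
where $B$ is any nonsingular matrix, and let $T$ be block diagonal, scaled so that
$\ell=1$. The eigenvalues come in pairs $\pm\lambda$ with equal weights. Let
$(-c,c)$ be the exact gap, so that $\kappa=c^{-2}$, and let the $\beta^{(k)}$ be
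i.i.d.\ on it with mean zero. Then (A1) and (A2) hold automatically.

Theorem~\ref{thm:1} shows that, with probability at least $0.9$ and for $\kappa/C$
steps, every small eigencomponent retains at least a fraction
$\exp(-Ck\lambda^2-2|\lambda|)$ of its size. Here $C$ depends only on a positive
lower bound for the initial variance $V$. Up to a constant change of the time
scale, this is the decay produced by Richardson's iteration for the normal
equations. The dimension and the distribution of the singular values play no
other role.

\paragraph{Example 2}
Suppose that only two eigenvalues $\lambda_0<0<\lambda_1$ are present. Let the
$\beta^{(k)}$ be i.i.d., nonconstant, and confined to a compact subinterval of
$(\lambda_0,\lambda_1)$. We claim that $\mathcal R=\infty$ almost surely.

Put $z=\log|v_1/v_0|$. Unless the iteration terminates, the relation
$\sum_i\mu_iv_iv_i'=0$ gives $z'=-z+\log(\mu_0/\mu_1)$. So $z^{(2k)}$ is a random
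walk with bounded, symmetric, nonconstant increments. For each $M$, the
Berry--Esseen theorem gives $\Prob(|z^{(2k)}|\le M)=O(k^{-1/2})$. Hence
$\sum_kk^{-1}\mathbf 1_{\{|z^{(2k)}|\le M\}}$ is almost surely finite, and by
Kronecker's lemma the times with $|z^{(2k)}|\le M$ have density zero. The claim
follows because
\[
\frac{\|v'\|}{\|v\|}=
\frac{|\mu_1-\mu_0|\,|v_0v_1|}{\|v\|\,(\mu_0^2v_0^2+\mu_1^2v_1^2)^{1/2}}
=O(e^{-|z|}).
\]
Thus randomization does destroy the two-component zigzag, as argued
in~\cite{VK}. The limit in Theorem~\ref{thm:2} comes from a third component, which
the resulting long steps amplify.

\paragraph{Example 3}
Let $\lambda_0<0$ be small, and let all other eigenvalues satisfy
$1/K\le|\lambda_i|\le1$. Consider the two parameters $0$ and $\beta_*=1/(2K)$, both
in the gap, and put $R=(\sum_{i\ge1}v_i^2)^{1/2}/|\lambda_0v_0|$.

For $\beta=0$, the proof of the upper bound in \eqref{eq:R} applies with
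$\varepsilon=\lambda_0^2$ and $\xi=1$. So there is a constant $R_*$ such that
repeated steps with $\beta=0$ bring any $R\le1/|\lambda_0|$ below $R_*$ within
$n=\lceil C\log(1/|\lambda_0|)\rceil$ steps. A step decreases $\|v\|^2$ by the
fraction
\[
\frac{(\sum_i\mu_iv_i^2)^2}{\|v\|^2\sum_i\mu_i^2v_i^2}.
\]
If $R\ge1/|\lambda_0|$, this is at least $1/C$ for either parameter. It is also at
least $1/C$ if $R\le R_*$ and $\beta=\beta_*$, since the numerator is then at least
$\lambda_0^2\beta_*^2v_0^4$ and the denominator is at most $C\lambda_0^2v_0^4$.

Now draw $\beta_*$ with probability $1/(n+1)$, and $0$ otherwise. From any
residual, the next $n+1$ steps contain such a decrease with probability at least
$1/(e(n+1))$. The expected number of steps needed to halve the residual is
therefore $O(\log^2(1/|\lambda_0|))$. So a distribution with an atom near an
isolated small eigenvalue can give an unbounded gain, by acting as an implicit
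deflation.

\section{Conclusions}\label{sec:concl}

For a gap of bounded asymmetry, i.i.d.\ sampling of the PSDI-1D parameter from the
gap cannot improve the worst-case order $\kappa$, whatever the distribution. For
densities bounded by a multiple of $1/g$, the same holds for the asymptotic rate.
Under the assumptions of Theorem~\ref{thm:2}, the gain is bounded from every
generic start, although the zigzag itself is broken.

We have not evaluated the constants, which govern the speedup seen in practice.
We also do not know whether the factor $\chi$ is necessary in
Corollary~\ref{cor:1}, or in Corollary~\ref{cor:2}(b) for the uniform
distribution. Strongly asymmetric gaps are thus the one regime in which i.i.d.\
sampling from the gap might still improve the worst-case order.

\end{document}
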